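# Why Does Flow Matching Have a Spectral Ceiling? A Short Proof by Running Euler Backward

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) state that $N$ uniform Euler steps of Gaussian flow matching resolve a target spectrum $P(k)=C|k|^{-\beta}$ only up to a *spectral ceiling* $k_c(N)\propto N^{2/\beta}$. We give a one-page elementary proof. The fraction of power that a mode retains equals the gain of an Euler round trip from noise to data and back, so it is a product of differences of squares. One factor of this product gives a ceiling for every $N$. Its termwise limit gives both convergence at each fixed frequency and the sharp law $k_c(N)\sim(C/x_*)^{1/\beta}N^{2/\beta}$, where $x_*\approx0.703$ is an absolute constant. The proof uses no derivatives, integrals or error expansions.

## 1 Introduction

Flow matching (Lipman et al., 2023) produces samples by integrating an ODE, and a coarse solver loses fine detail. Theorem 1 of Anonymous (2026), which we call the *source paper*, quantifies this loss for Gaussian targets. Every fixed frequency is recovered as $N\to\infty$, but frequencies beyond a ceiling of order $N^{2/\beta}$ keep less than $1/e$ of their power.

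The argument given there computes a local truncation error, expands the logarithm of the gain, applies the Euler–Maclaurin formula, and estimates a nearly singular integral. It locates the ceiling by setting the leading error term to order one. This last step is delicate: by that paper's Remark 1, the expansion is valid only well below the ceiling. We use an exact identity instead, so there is no remainder to control.

**Key insight.** At a grid point with drift coefficient $c$, an Euler step of length $h$ multiplies a mode by $1+hc$ going forward and by $1-hc$ going backward. Over the whole interval, the forward gain is exactly $P(k)$ times the backward gain. The retained fraction, $(\text{forward gain})^2/P(k)$, is therefore the product of the two gains. Each interior grid point contributes $1-h^2c^2$ to it.

**Summary of results.**

1. **A ceiling at every step count.** The last interior grid point alone bounds the retained fraction by $2N^2P(k)$.
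2. **Convergence and sharp scaling from one limit.** If $N^2P(k)\to x$, the product tends to a function $F(x)$ whose factors all increase with $x$. The case $x=\infty$ gives convergence, and the equation $F(x)=1/e$ locates the ceiling.

## 2 Background

### 2.1 Flow Matching

Let $x_0$ be standard Gaussian noise, let $x_1$ be an independent target sample, and put $x_t=(1-t)x_0+tx_1$. The exact velocity field is $v(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. The uniform Euler sampler starts from noise and applies $x\mapsto x+\frac1N v(x,\frac iN)$ for $i=0,\dots,N-1$.

### 2.2 Spectral Ratio and Ceiling

The power of a centered Fourier mode is its variance. The *spectral ratio* $R(k,N)$ is the power of mode $k$ in the sampler's output divided by its power in the target. We define

$$k_c(N)=\inf\{\kappa\ge0:\ R(k,N)<e^{-1}\text{ whenever }|k|>\kappa\}.$$

This is the *smallest* valid ceiling, so its scaling is a two-sided claim. We let $|k|$ range over the positive reals. Remark 1 covers integer frequencies.

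## 3 Frequency-Dependent Discretization Error

### 3.1 Gaussian Flow Matching

Let the target be a centered Gaussian whose covariance is diagonal in the Fourier basis, with entries $P(k)=C|k|^{-\beta}$ for some $C,\beta>0$. Gaussian conditional expectation is linear regression. Hence $v$ multiplies mode $k$ by

$$c(t,k)=\frac{\operatorname{Cov}(\hat x_{1,k}-\hat x_{0,k},\ \hat x_{t,k})}{\operatorname{Var}(\hat x_{t,k})}=\frac{tP(k)-(1-t)}{(1-t)^2+t^2P(k)}.\tag{1}$$

### 3.2 The Spectral Ceiling

The position of the ceiling is governed by the function

$$F(x)=\prod_{j=1}^{\infty}\left(1-\frac{j^2}{(j^2+x)^2}\right),\qquad 0\le x\le\infty.\tag{2}$$

Here $F(0)=0$. At $x=\infty$ every factor is read as $1$, so $F(\infty)=1$.

**Theorem 1 (Spectral ceiling, with its constant).** *For all $C,\beta>0$, the uniform Euler sampler has spectral ratio*

$$R(k,N)=\frac1{P(k)}\prod_{i=0}^{N-1}\Big(1+\tfrac1N\,c\big(\tfrac iN,k\big)\Big)^2,\tag{3}$$

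*and the following hold.*

*(a) For each $k\neq0$, $R(k,N)\to1$ as $N\to\infty$.*

*(b) For each $N\ge1$, $k_c(N)\le(2eC)^{1/\beta}N^{2/\beta}$, and $R(k,N)<e^{-1}$ for all $|k|>k_c(N)$.*

*(c) The equation $F(x)=e^{-1}$ has exactly one solution $x_*\in(0,\infty)$, and*

$$\lim_{N\to\infty}\frac{k_c(N)}{N^{2/\beta}}=\Big(\frac C{x_*}\Big)^{1/\beta}.$$

This contains Theorem 1 of the source paper, with its proportionality $k_c\propto N^{2/\beta}$ made precise as a limit. The proof (Appendix A) rewrites (3) as a round trip, passes to the limit factor by factor, and reads off the threshold.

**Interpretation.** Numerically, $x_*\approx0.703$ (Remark 2). For $C=1$ and $\beta=2$ the ceiling is asymptotically about $1.19N$. At $N=20$ this formula gives about $24$, close to the roughly $25$ resolved frequencies reported in the source paper.

## 4 Related Work

**Small-step expansions.** The ceiling theorem is due to Anonymous (2026), and theirs is the only earlier argument for it that we know. Hurault et al. (2026) expand Gaussian discretization error in each eigendirection. Lin et al. (2026, Appendix D.4) obtain the leading Euler error by Euler–Maclaurin and observe that it is not uniform as the variance tends to zero. Lemma 2 below describes that non-uniform regime.

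**Exact Gaussian formulas.** Pierret & Galerne (2024) compute the output spectra of discretized diffusion samplers by recursion. The closest work to ours is the known formula $R=\prod_i\cos^2(\theta_i-\theta_{i-1})$, where $\tan^2\theta_i$ is the signal-to-noise ratio of the mode at step $i$. Li & Wang (2026, §5.2) state it for DDIM and Euler flow matching and credit earlier work. Zhang (2026, Appendix E.1) gives its one-step factor in algebraic form. The angular view of DDIM appears in Salimans & Ho (2022).

Our Lemma 1 is a regrouping of that formula. Pairing the forward and backward factors over each *interval* gives the squared cosines, whereas we pair them at each *grid point*. This removes the angles, and it makes every limiting factor monotone. In the same limit, every cosine but the final one equals $1$ at both $x=0$ and $x=\infty$ and dips in between, so uniqueness of the threshold would need a further argument. We have not seen this regrouping or the profile (2) elsewhere.

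**Multiscale targets.** Guth et al. (2022) and Chen & Vanden-Eijnden (2025) study the numerical difficulty of generating Gaussian fields with decaying spectra. They reduce it by changing the representation or the noise.

**Borrowed tools.** Running a deterministic sampler backward is the idea of DDIM inversion (Song et al., 2021). The truncation in Lemma 2 is the classical proof of Tannery's theorem for products, which we write out in full.

## 5 Conclusion

The spectral ceiling follows from one telescoping identity and one termwise limit. Together they also determine the constant in the scaling law and the shape of the roll-off. Like the original theorem, the result concerns Gaussian targets, exact velocities and uniform Euler steps.

## References

Anonymous. How many steps does flow matching really need? A frequency-domain analysis of discretization error in the base-ODE regime. Submitted to ICLR 2027, 2026.

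Yifan Chen and Eric Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. arXiv:2509.02971, 2025.

Florentin Guth, Simon Coste, Valentin De Bortoli, and Stéphane Mallat. Wavelet score-based generative modeling. arXiv:2208.05003, 2022.

Samuel Hurault, Thomas Moreau, and Gabriel Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

Yutao Li and Chen Wang. What one sample cannot see: Why fewer denoising steps can score higher on physics benchmarks. arXiv:2611.25632, 2026.

Shizheng Lin, Soon Hoe Lim, and N. Benjamin Erichson. AREX: Affine-residual exponential integrator for few-step sampling in flow matching. arXiv:2610.03483, 2026.

Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matthew Le. Flow matching for generative modeling. In *ICLR*, 2023.

Emile Pierret and Bruno Galerne. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.

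Tim Salimans and Jonathan Ho. Progressive distillation for fast sampling of diffusion models. In *ICLR*, 2022.

Jiaming Song, Chenlin Meng, and Stefano Ermon. Denoising diffusion implicit models. In *ICLR*, 2021.

Shiheng Zhang. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113, 2026.

## A Proof of Theorem 1

### A.1 Setup

Each mode starts with variance $1$, and step $i$ multiplies it by $1+\frac1Nc(\frac iN,k)$. This proves (3). The ratio depends on $k$ only through $p=P(k)$, so we write it as $R_N(p)$.

Label the grid point $t=i/N$ by the number $j=N-i$ of steps remaining. By (1), for $0\le j\le N$,

$$a_j:=\tfrac1N\,c\big(\tfrac iN,k\big)=\frac{ip-j}{d_j},\qquad\text{where } d_j:=j^2+i^2p.$$

For $0<j<N$, the number $a_j$ is the difference of $ip/d_j\in(0,1/i)$ and $j/d_j\in(0,1/j)$. Also $(ip-j)^2\le(1+p)d_j$ by Cauchy–Schwarz. Hence

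$$a_j^2<1\quad\text{and}\quad a_j^2\le\frac{1+p}{j^2}\qquad(0<j<N).\tag{4}$$

### A.2 Step 1: The Round Trip

**Lemma 1.** *For all $N\ge1$ and $p>0$,*

$$R_N(p)=\Big(1-\frac1N\Big)^2\ \prod_{j=1}^{N-1}\big(1-a_j^2\big).\tag{5}$$

*Proof.* For $1\le j\le N$ and $i=N-j$, the definitions give

$$d_j(1+a_j)=j(j-1)+i(i+1)p=d_{j-1}(1-a_{j-1}).\tag{6}$$

Multiply these $N$ equations. The $d_j$ telescope and $d_0/d_N=p$, so

$$\prod_{j=1}^{N}(1+a_j)=p\prod_{j=0}^{N-1}(1-a_j).$$

Substituting this for one of the two copies of the product in (3) gives

$$R_N(p)=\prod_{j=1}^{N}(1+a_j)\prod_{j=0}^{N-1}(1-a_j).$$

Pair the factors with equal index. The two left over are $1+a_N=1-a_0=1-1/N$. ∎

### A.3 Step 2: The Termwise Limit

**Lemma 2.** *Let $N\to\infty$, possibly along a subsequence. If $p_N>0$ is bounded and $N^2p_N\to x\in[0,\infty]$, then $R_N(p_N)\to F(x)$.*

*Proof.* For fixed $j$ we have $d_j\to j^2+x$ and $0<ip_N/d_j<1/i\to0$. Thus $a_j\to-j/(j^2+x)$, and the $j$-th factor of (5) tends to the $j$-th factor of (2). The prefactor tends to $1$.

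For the tails, put $M=1+\sup p_N$. By (4), the $j$-th factor of either product has the form $1-u_j$ with $0\le u_j\le\min(1,M/j^2)$. Since $\prod(1-u_j)\ge1-\sum u_j$, deleting all factors with $j>J$ changes either product by at most $\sum_{j>J}M/j^2\le M/J$. Hence $\limsup|R_N(p_N)-F(x)|\le2M/J$ for every $J$. ∎

### A.4 Step 3: Reading Off the Ceiling

**(a)** Apply Lemma 2 with the constant sequence $p_N=P(k)$ and $x=\infty$.

**(b)** By (5), $R_1(p)=0$. For $N\ge2$, all factors of (5) lie in $[0,1]$. Keeping only the one with $j=1$, and using (6) and $d_1\ge1$, we get

$$R_N(p)\le1-a_1^2\le2(1+a_1)=\frac{2N(N-1)p}{d_1}\le2N^2p.$$

So $R(k,N)<e^{-1}$ whenever $|k|^\beta>2eCN^2$. This bounds $k_c(N)$, and the rest of (b) follows from the definition of $k_c$.

**(c)** The function $F$ is strictly increasing on $[0,\infty]$. Indeed, each factor of (2) is nonnegative and strictly increasing, and those with $j\ge2$ have product at least $1-\sum_{j\ge2}j^{-2}>0$.

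The function $R_N$ is continuous, and it tends to $0$ as $p\to0$ by the bound in (b). For large $N$ we have $R_N(1)>e^{-1}$ by (a). So there is a smallest $p_N\in(0,1)$ with $R_N(p_N)=e^{-1}$, and $R_N<e^{-1}$ on $(0,p_N)$. In other words, $k_c(N)=(C/p_N)^{1/\beta}$.

The sequence $N^2p_N$ has a limit point in $[0,\infty]$, and by Lemma 2 every limit point solves $F(x)=e^{-1}$. As $F$ increases strictly from $0$ to $1$, this equation has a single solution $x_*$, which lies in $(0,\infty)$. Therefore $N^2p_N\to x_*$, that is,

$$\boxed{\,k_c(N)\sim(C/x_*)^{1/\beta}\,N^{2/\beta}.}$$

This completes the proof of Theorem 1. ∎

## B Additional Remarks

Nothing in this appendix is used in the proof above.

**Remark 1 (Below the ceiling; integer frequencies).** Fix $0<\varepsilon<1$. For large $N$, every $k$ with $1\le|k|\le(1-\varepsilon)k_c(N)$ has $R(k,N)>e^{-1}$. Otherwise, a subsequence of exceptions would have $P(k)\le C$ and $N^2P(k)\to x\in(x_*,\infty]$, and Lemma 2 would give the contradiction $F(x)\le e^{-1}$. Restricting $k$ to nonzero integer vectors therefore leaves Theorem 1 unchanged.

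**Remark 2 (Closed form).** For $0<x<\infty$, factor the numerators in (2) as $(j^2-j+x)(j^2+j+x)$. The $J$-th partial product becomes

$$\frac{J^2+J+x}{x}\left(\prod_{j=1}^J\frac{(j-\frac12)^2+x-\frac14}{j^2+x}\right)^2.$$

Now use Wallis's formula $\prod_{j\le J}(1-\frac1{2j})^2\sim\frac1{\pi J}$ and Euler's products

$$\cosh\pi z=\prod_{j\ge1}\Big(1+\frac{z^2}{(j-\frac12)^2}\Big),\qquad \sinh\pi z=\pi z\prod_{j\ge1}\Big(1+\frac{z^2}{j^2}\Big)\qquad(z\in\mathbb C).$$

They give

$$F(x)=\frac{\cosh^2\big(\pi\sqrt{x-1/4}\big)}{\sinh^2\big(\pi\sqrt x\big)}.$$

From $\ln F(0.70)\approx-1.002$ and $\ln F(0.72)\approx-0.987$ we obtain $x_*\approx0.703$.

**Remark 3 (Decay above the ceiling).** Fix $N\ge2$ and let $p\to0$ in (5). Then $1-a_1^2\sim2N(N-1)p$, while the product over $2\le j<N$ tends to $\prod_{j=2}^{N-1}(1-j^{-2})=\frac N{2(N-1)}$. Thus

$$R(k,N)\sim(N-1)^2\,C\,|k|^{-\beta}\qquad(|k|\to\infty).$$

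Outside its theorem, the source paper describes the attenuation above the ceiling as exponential. As a function of frequency it is in fact a power law.
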